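# INVEX FUNCTIONS, SMOOTH KERNELS AND LORENTZ CONES

Claude

*Autonomous unpublished manuscript*

Craven's second order conditions for a function to be $K$-invex near a fixed point assume that the kernel $\eta$ is smooth. The proper cones $K$ for which every smooth $K$-invex function has a smooth kernel are determined here. When there is a multiplier interior to the dual cone, they are exactly the Lorentz cones and the cones of dimension at most three. For any other proper cone, some $K$-invex quartic polynomial, in sufficiently many variables, has no $C^4$ kernel. The main step uses secret sharing to show that a linear map of one proper cone onto another, annihilating no ray of the first, lifts all quartic forms only if it has a positive linear right inverse. Both statements fail with quadratics in place of quartics.

## 1. Introduction

A convex cone $K\subset\mathbb R^r$ is *proper* if it is closed, has interior points, and satisfies $K\cap(-K)=\{0\}$. The cones $K$ and $S$ below are always proper. Let $f:\mathbb R^n\to\mathbb R^r$ be differentiable at a fixed point $u$, and put $B=f'(u)$ and $L=B(\mathbb R^n)$. Following Craven [4], $f$ is *$K$-invex near $u$* if, for some function $\eta$,

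$$f(x)-f(u)-B\eta(x)\in K \tag{1}$$

for all $x$ near $u$. Such an $\eta$, with $\eta(u)=0$, will be called a *kernel*. Since no regularity is demanded of it, a kernel exists exactly when $f(x)-f(u)\in K+L$ for all $x$ near $u$.

The scalar notion is due to Hanson [8]. Craven introduced the cone to treat the problem

$$\text{Minimize } f_0(x)\ \text{ subject to } -g(x)\in S\subset\mathbb R^m, \tag{2}$$

for which one takes $f=(f_0,g)$ and $K=\mathbb R_+\times S$. He then supposed $\eta$ twice continuously differentiable, and compared Taylor expansions. If $M_\bullet$ denotes the second derivative of $f$ at $u$, his necessary condition [4, Theorem 2] is that, for some family $Q_\bullet$ of symmetric matrices,

$$v^T(M_\bullet-BQ_\bullet)v\in K\quad\text{for all }v\in\mathbb R^n. \tag{3}$$

To continue the expansion, more derivatives of $\eta$ are needed. This raises a question about the cone. *For which $K$ does every smooth $K$-invex function have a smooth kernel?*

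The question will be studied mainly under the hypothesis which Craven uses to justify the normalization $\eta(u)=0$, namely

$$\lambda^TB=0\quad\text{for some }\lambda\in\operatorname{int}K^*. \tag{4}$$

Here $K^*$ is the dual cone. By separation, (4) is equivalent to $K\cap L=\{0\}$. The answer (Theorem 3) is then that either $r\le3$, or $K$ is a *Lorentz cone*, that is, the image of $\{(t,y):t\ge\|y\|\}$ under a linear isomorphism. Corollary 1 gives the answer for (2) under a constraint qualification, and Corollary 2 gives the answer when (4) is dropped.

Craven and Glover [5], and Ben-Israel and Mond [1], characterized invexity with no regularity required of the kernel. Ha and Luu [6] obtained kernels from constraint qualifications, Smart [18] studied their continuity, and Nishioka [17] constructed explicit ones for particular classes of functions. Outside this theory, Krylov [12] showed that a function with values in a polytope, having bounded continuous derivatives up to order two, has barycentric coordinates with Lipschitz square roots. Luli and O'Neill [14], and Jiang and Luli [10], studied $C^k$ solutions of finite systems of linear inequalities. The question of which cones always allow a smooth solution does not appear to have been considered.

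There is one easy way to obtain a smooth kernel. A linear projection $P$ of $\mathbb R^r$ will be called a *$K$-projection along $L$* if its nullspace is $L$ and $P(K)\subset K$.

**THEOREM 1.** *Let $f$ be $K$-invex near $u$, and let there be a $K$-projection $P$ along $L$. Then, for some linear map $T$,*

$$\eta(x)=x-u+T\,[f(x)-f(u)-B(x-u)] \tag{5}$$

*is a kernel. This kernel is $C^k$, analytic or polynomial whenever $f$ is.*

*Proof.* The range of $I-P$ is $L$, so $I-P=BT$ for some $T$. The left side of (1) then equals $P[f(x)-f(u)]$, which lies in $P(K+L)\subset K$. □

The main result, Theorem 2, is a converse. If $K\cap L=\{0\}$, and every $K$-invex quartic polynomial with this $L$ has a $C^4$ kernel, then a $K$-projection along $L$ exists. Quadratic polynomials do not force this conclusion, as Section 3 shows.

## 2. Conditions necessary and sufficient for a smooth kernel

A *form* means a homogeneous polynomial, which may be vector valued. Let $h:\mathbb R^N\to\mathbb R^r$ be a form with values in $K+L$. A *lift* of $h$ is a form $H$ of the same degree, with values in $K$, such that $H-h$ has values in $L$.

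**LEMMA 1.** *Let $L$ be a subspace with $K\cap L=\{0\}$, and let $h$ be a quartic form with values in $K+L$. Then*

$$f(w,z)=w+h(z)\qquad(w\in L,\ z\in\mathbb R^N) \tag{6}$$

*is $K$-invex near $0$, and $f'(0)$ has range $L$. If $f$ has a $C^4$ kernel, then $h$ has a lift.*

*Proof.* The first assertions are immediate. Let $\eta$ be a $C^4$ kernel, and set $G(z)=h(z)-B\eta(0,z)\in K$. Take $\lambda$ as in (4). There is a constant $c$ such that $\|y\|\le c\lambda^Ty$ on $K$, and so

$$\|G(z)\|\le c\lambda^Th(z)=O(\|z\|^4).$$

The fourth order Taylor polynomial of $G$ is therefore a quartic form $H$. Since $H(z)=\lim_{t\downarrow0}t^{-4}G(tz)$, and $K$ and $L$ are closed, $H$ is a lift. □

The next lemma supplies the test functions. It encodes an arbitrary set of binary words in the zeros of a nonnegative quartic, in such a way that every quartic form, once averaged, is an affine function of the word.

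The ingredients come from cryptography. Splitting variables into additive shares, so that each product can be computed locally, is standard (see Maurer [15]). The masks $\rho_{ij}$ are those of Chaum [2]. The checking of pairs of views for consistency follows Ishai, Kushilevitz, Ostrovsky and Sahai [9].

**LEMMA 2.** *Let $\Gamma\subset\{0,1\}^M$ be nonempty. There exist an integer $N$, a finite subset $Z$ of the unit sphere of $\mathbb R^N$, quartic forms $q:\mathbb R^N\to\mathbb R$ and $b:\mathbb R^N\to\mathbb R^M$, and probability measures $\mu_\sigma$ $(\sigma\in\Gamma)$ on $Z$, such that:*

(i) *$q\ge0$, and $Z$ is the set of zeros of $q$ on the unit sphere;*

(ii) *$b(Z)\subset\Gamma$, and $b=\sigma$ on the support of $\mu_\sigma$;*

(iii) *for every quartic form $\psi$, the function $\sigma\mapsto\int\psi\,d\mu_\sigma$ is the restriction to $\Gamma$ of an affine function on $\mathbb R^M$.*

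*Proof.* **Step 1: shares.** Let $\mathbb F$ be the field with two elements. For $t\in\mathbb F^\Gamma$ and $\beta\in\mathbb F^M$, consider the equations

$$\sum_{\sigma\in\Gamma}t_\sigma=1,\qquad t_\sigma t_\tau=0\quad(\sigma\ne\tau),\qquad \beta_k=\sum_{\sigma\in\Gamma}\sigma_kt_\sigma\quad(1\le k\le M). \tag{7}$$

Their solutions are exactly the pairs $(t,\beta)=(e_\sigma,\sigma)$, where $\sigma\in\Gamma$ and $e_\sigma$ is the corresponding coordinate vector. Substitute

$$t=t^1+\dots+t^5,\qquad \beta_k=c_k+c_k',$$

with new variables $t^\alpha\in\mathbb F^\Gamma$ and $c_k,c_k'\in\mathbb F$.

Define $p=10+2M$ *blocks* $X_1,\dots,X_p$, namely the ten pairs $(t^\alpha,t^\gamma)$ with $\alpha<\gamma$, and the $2M$ single variables $c_k,c_k'$. After the substitution, each monomial in (7) has all its variables in some one block. Assign it to such a block. The system (7) then takes the form

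$$\sum_{i=1}^p\phi_i(X_i)=0, \tag{8}$$

where each $\phi_i$ has values in $\mathbb F^E$, and $E$ is the number of equations.

**Step 2: views.** For each pair $i\ne j$, introduce one further variable $\rho_{ij}=\rho_{ji}\in\mathbb F^E$. The $i$th *view* is $Y_i=(X_i,(\rho_{ij})_{j\ne i})$. Let $A_i$ be the finite set of values of $Y_i$ for which

$$\sum_{j\ne i}\rho_{ij}=\phi_i(X_i). \tag{9}$$

Say that $a\in A_i$ and $a'\in A_j$ *conflict* if they give different values to a common variable. Let $\Omega$ be the set of tuples in $A_1\times\dots\times A_p$ having no conflict.

A tuple in $\Omega$ gives a single value to every variable. When the equations (9) are added, each $\rho_{ij}$ occurs twice, and (8) results. Hence $c+c'\in\Gamma$ for every tuple in $\Omega$.

Conversely, a system $\sum_{j\ne i}\rho_{ij}=\xi_i$ is solvable whenever $\sum_i\xi_i=0$: take $\rho_{1i}=\xi_i$ for $i>1$, and the other unknowns zero. By linearity, the number of solutions is the same for all such right sides.

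Given $\sigma\in\Gamma$, choose a random tuple in $\Omega$ as follows. Choose $(t^1,\dots,t^5)$ uniformly with sum $e_\sigma$. Independently, choose each pair $(c_k,c_k')$ uniformly with sum $\sigma_k$. Then (8) holds, and $\rho$ can be chosen uniformly among the solutions of all the equations (9).

Fix $i\ne j$, and condition on all the blocks. Give any values to those masks having $i$ or $j$ as an index, subject to (9) for $i$ and $j$. The remaining equations form a system of the type just considered, on the other $p-2$ indices. Its right sides have sum

$$\sum_{l\ne i,j}(\phi_l+\rho_{li}+\rho_{lj})=\sum_{l\ne i,j}\phi_l+(\phi_i+\rho_{ij})+(\phi_j+\rho_{ij})=0.$$

So all the choices have the same positive number of extensions. The masks in $Y_i$ and $Y_j$ are therefore uniformly distributed subject to those two equations. It follows that the distribution of $(Y_i,Y_j)$ is determined by that of $(X_i,X_j)$.

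Two blocks contain at most four of the $t^\alpha$, and any four of these are independent and uniform, whatever $\sigma$ may be. Each of $c_k,c_k'$ is also uniform by itself. Thus the distribution of $(X_i,X_j)$ does not depend on $\sigma$, unless the two blocks are $c_k$ and $c_k'$ for the same $k$. In that case it depends on $\sigma_k$ alone. Every real function of a single binary digit is affine, and so

$$\operatorname{Prob}_\sigma(Y_i=a,\ Y_j=a')\ \text{ is an affine function of }\sigma. \tag{10}$$

On taking marginals, (10) holds also for $i=j$.

**Step 3: forms.** Take real variables $z_{ia}$ $(1\le i\le p,\ a\in A_i)$. Put $s_i=\sum_a z_{ia}^2$, and

$$q(z)=\sum_{i<j}(s_i-s_j)^2+\sum_i\sum_{a\ne a'}z_{ia}^2z_{ia'}^2+\sum_{i<j}\ \sum_{a,a'\text{ in conflict}}z_{ia}^2z_{ja'}^2 .$$

A unit vector is a zero of $q$ exactly when, for some $(a_1,\dots,a_p)\in\Omega$, it has $z_{ia_i}=\pm p^{-1/2}$ for each $i$, and all other coordinates zero. These vectors form $Z$, and (i) holds.

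If $X_i=c_k$ and $X_j=c_k'$, define $b_k(z)=p^2\sum z_{ia}^2z_{ja'}^2$, summed over those $a\in A_i$ and $a'\in A_j$ for which $c_k\ne c_k'$. On $Z$, $b_k$ equals the binary digit $c_k+c_k'$. Let $\mu_\sigma$ be obtained from the random tuple of Step 2, with independent uniform signs. Then (ii) holds.

A quartic monomial with an odd exponent has mean zero under $\mu_\sigma$. Any other has the form $z_{ia}^2z_{ja'}^2$, and its mean is $p^{-2}$ times the probability in (10). This proves (iii). □

**THEOREM 2.** *Let $L\subset\mathbb R^r$ be a subspace with $K\cap L=\{0\}$. Consider functions $f$, of any number of variables, which are $K$-invex near $u$, and for which $f'(u)$ has range $L$. The following are equivalent:*

(a) *there is a $K$-projection along $L$;*

(b) *every such $f$ has a kernel of the form (5);*

(c) *every such $f$ which is a polynomial of degree at most four has a $C^4$ kernel;*

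(d) *every quartic form, in any number of variables, with values in $K+L$ has a lift.*

*If these conditions fail, then some polynomial (6) has a $C^3$ kernel but no $C^4$ kernel.*

*Proof.* Theorem 1 shows that (a) implies (b), and clearly (b) implies (c). By Lemma 1, (c) implies (d). Assume (d).

Let $\pi:\mathbb R^r\to W=\mathbb R^r/L$ be the quotient map, and let $C=\pi(K)$. It suffices to find a linear map $J:W\to\mathbb R^r$ with

$$\pi J=I,\qquad J(C)\subset K, \tag{11}$$

since $J\pi$ is then a $K$-projection along $L$.

Take $\lambda\in\operatorname{int}K^*$ vanishing on $L$. The set $K_1=\{y\in K:\lambda^Ty=1\}$ is compact. Choose coordinates $W=\mathbb R\times\mathbb R^d$, the first being $\lambda$, so that $\pi(K_1)=\{1\}\times D$ with $D\subset[0,1]^d$. If $d=0$, any point of $K_1$ defines $J$. Suppose then that $d\ge1$. The set $D$ is compact and convex, with interior points.

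For $\nu$ a power of $2$, let $D_\nu=(\operatorname{int}D)\cap\nu^{-1}\mathbb Z^d$. These sets increase, and their union is dense in $D$. Fix $\nu_0$ such that $D_{\nu_0}$ affinely spans $\mathbb R^d$, and let $\nu\ge\nu_0$. Put $M=d\nu$, and regard $\sigma\in\mathbb R^M$ as a $d\times\nu$ matrix. Denote the mean of its columns by $\overline\sigma\in\mathbb R^d$. Apply Lemma 2 to

$$\Gamma=\{\sigma\in\{0,1\}^M:\overline\sigma\in D_\nu\}.$$

Fix $y_0\in\operatorname{int}D$ and a constant $R>0$, and choose a quartic form $h:\mathbb R^N\to\mathbb R^r$ with

$$\pi h(z)=\bigl(\|z\|^4,\ \overline{b(z)}\bigr)+Rq(z)\,(1,y_0). \tag{12}$$

By (ii), the first term lies in $\operatorname{int}C$ on $Z$, hence on an open neighbourhood of $Z$ in the unit sphere. On the rest of the sphere that term is bounded, while $q$ has a positive minimum. So $R$ can be taken large enough that

$$h(z)\in\pi^{-1}(\operatorname{int}C)=\operatorname{int}K+L\qquad(z\ne0). \tag{13}$$

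By (d), $h$ has a lift $H$. By (iii), there is an affine map $\Phi:\mathbb R^M\to\mathbb R^r$ such that $\Phi(\sigma)=\int H\,d\mu_\sigma$ for $\sigma\in\Gamma$. Convexity of $K$, together with (i), (ii) and (12), gives

$$\Phi(\sigma)\in K,\qquad \pi\Phi(\sigma)=(1,\overline\sigma) \tag{14}$$

for $\sigma\in\Gamma$. Since $\Phi$ is affine, (14) holds on the convex hull of $\Gamma$.

For $y\in\mathbb R^d$, let $\widehat y$ be the matrix whose $\nu$ columns all equal $y$. If $y\in D_\nu$, the set of $\sigma\in\Gamma$ with $\overline\sigma=y$ is nonempty, and is invariant under permutation of columns. Its mean is therefore $\widehat y$, and so (14) applies to $\widehat y$. Define a linear map $J_\nu:W\to\mathbb R^r$ by $J_\nu(1,y)=\Phi(\widehat y)$ for $y\in\mathbb R^d$. Then

$$J_\nu(1,y)\in K_1,\qquad \pi J_\nu(1,y)=(1,y)\qquad(y\in D_\nu).$$

The set $\{1\}\times D_{\nu_0}$ spans $W$, and $K_1$ is compact. Hence $\pi J_\nu=I$, and the $J_\nu$ are bounded. The limit $J$ of a convergent subsequence has $J(1,y)\in K$ for all $y\in\bigcup_\nu D_\nu$, and so for all $y\in D$. Thus (11) holds, and (a) is proved.

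This argument used lifts only of the forms (12). So, if (a) fails, one of these forms $h$ has no lift, and the corresponding function (6) has no $C^4$ kernel. By (13) and a partition of unity, there is a $C^\infty$ map $l$ from the unit sphere into $L$ with $h(z)-l(z)\in K$. Extend $l$ to be positively homogeneous of degree four. It is then $C^3$, and $\eta(w,z)=(w+l(z),z)$ is a kernel. □

The question has now become a geometric one. Its solution is a conic version of the classical characterization of ellipsoids by plane shadow boundaries, which goes back to Blaschke. It will be deduced from Kakutani's theorem [11]: *a real normed space of dimension at least three is an inner product space if each two-dimensional subspace is the range of a linear projection of norm one.*

**THEOREM 3.** *If $r\le3$, or if $K$ is a Lorentz cone, then every function which is $K$-invex near $u$ and satisfies (4) has a kernel of the form (5). For any other proper cone $K$, and any $\lambda\in\operatorname{int}K^*$, there is a polynomial $f$ of degree four, $K$-invex near $0$ and with $\lambda^Tf'(0)=0$, which has no $C^4$ kernel.*

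*Proof.* Let (4) hold, and suppose first that $r\le3$. If $L=\{0\}$, take $P=I$. Otherwise $C=\pi(K)$ is a proper cone of dimension at most two, so it is generated by a basis of $W$. Choosing a preimage in $K$ for each basis vector gives (11).

Suppose next that $K$ is a Lorentz cone, with bilinear form $[\cdot,\cdot]$, so that $K\cup(-K)=\{y:[y,y]\ge0\}$. The form is negative definite on $L$. Let $P$ be the projection along $L$ onto its orthogonal complement for this form. For $y\in K$,

$$[Py,Py]=[y,y]-[y-Py,\,y-Py]\ge0,\qquad \lambda^TPy=\lambda^Ty\ge0.$$

Hence $Py\in K$. In both cases Theorem 1 applies.

For the second assertion, let $r\ge4$, and fix $\lambda\in\operatorname{int}K^*$. By Theorem 2, it is enough to show that $K$ is a Lorentz cone if there is a $K$-projection along every subspace $L$ annihilated by $\lambda$.

Write $\mathbb R^r=\mathbb R\times\mathbb R^{r-1}$, with first coordinate $\lambda$, and let $K_1=\{1\}\times G$. A $K$-projection along $L\subset\mathbb R^{r-1}$ preserves the first coordinate. It therefore induces a map

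$$y\mapsto P_Ly+a_L \tag{15}$$

of $G$ into itself, where $a_L\in L$, and $P_L$ is a linear projection with nullspace $L$.

Now $P_L$ maps $G-G$ into itself. Give $\mathbb R^{r-1}$ the norm whose unit ball is $G-G$. The transposes of the $P_L$ are projections of norm one onto all the nonzero subspaces of the dual space. By Kakutani's theorem, the norm comes from an inner product $\langle\cdot,\cdot\rangle$. Each $P_L$ is then an orthogonal projection.

For a unit vector $w$, let $F(w)$ be the set on which $\langle\cdot,w\rangle$ attains its maximum over $G$. The corresponding set for the ball $G-G$ is $F(w)-F(-w)$. So $F(w)$ is a single point, say $x(w)$.

Let $e$ be a nonzero vector orthogonal to two unit vectors $w$ and $w'$, and take $L=\mathbb Re$. The map (15) preserves $\langle\cdot,w\rangle$ and $\langle\cdot,w'\rangle$, so it fixes $x(w)$ and $x(w')$. Hence $\langle x(w),e\rangle=\langle a_L,e\rangle=\langle x(w'),e\rangle$. It follows that

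$$x(w)-x(w')\in\operatorname{span}\{w,w'\}. \tag{16}$$

Take orthonormal vectors $w_1,w_2,w_3$. By (16), the three lines $x(w_i)+\mathbb Rw_i$ meet in pairs. They are not coplanar, so they have a common point. Translate $G$ so that this point is $0$. Then (16) gives, for every unit vector $w$,

$$x(w)\in\bigcap_{i=1}^3\operatorname{span}\{w,w_i\}=\mathbb Rw.$$

The support function of $G$ is differentiable at $w$, with gradient $x(w)$. It is therefore constant on the unit sphere. So $G$ is a ball, and $K$ is a Lorentz cone. □

For problem (2), a constraint qualification transfers the condition from $K$ to $S$. Call a feasible point $u$ *regular* if the Kuhn-Tucker conditions

$$f_0'(u)+\theta^Tg'(u)=0,\qquad\theta^Tg(u)=0$$

hold with $\theta\in\operatorname{int}S^*$, and $g'(u)v\in-\operatorname{int}S$ for some $v$.

**COROLLARY 1.** *Let $K=\mathbb R_+\times S$. If $m\le3$, or if $S$ is a Lorentz cone, then every $f=(f_0,g)$ which is $K$-invex near a regular point has a kernel of the form (5). For every other proper cone $S$, some such $f$ is a quartic polynomial with no $C^4$ kernel.*

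*Proof.* At a regular point, $L$ contains a vector $(-1,e)$ with $e\in\operatorname{int}S$ and $\theta^Te=1$. The map $U(t,s)=s+te$ carries $K$ onto $S$, and its nullspace is spanned by $(-1,e)$. Hence $L=U^{-1}(L')$, where $L'=U(L)$ is annihilated by $\theta$.

If $P'$ is an $S$-projection along $L'$, then $y\mapsto(0,P'Uy)$ is a $K$-projection along $L$. If $P$ is a $K$-projection along $L$, then $s\mapsto UP(0,s)$ is an $S$-projection along $L'$. The first assertion thus follows from the proof of Theorem 3.

For any other $S$, fix $\theta\in\operatorname{int}S^*$ and $e\in\operatorname{int}S$ with $\theta^Te=1$. That proof provides a subspace $L'$, annihilated by $\theta$, along which there is no $S$-projection. Apply Theorem 2 to $L=U^{-1}(L')$. The resulting function (6) has $0$ as a regular point. □

**COROLLARY 2.** *Let (4) no longer be assumed. Then every $C^\infty$ function which is $K$-invex near $u$ has a $C^\infty$ kernel (vanishing at $u$) if and only if $K$ is polyhedral and $r\le3$.*

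*Proof.* By Mirkil's theorem [16], a closed convex cone which is not polyhedral has a linear image which is not closed. For such a $K$, choose a subspace $L$ and a point $y_0$ in the closure of $K+L$, but not in $K+L$. Let $y_1\in\operatorname{int}K$. Then

$$f(w,z)=w+z^2y_0+z^4y_1\qquad(w\in L,\ z\in\mathbb R)$$

is $K$-invex near $0$. A $C^2$ kernel would give a function $G(z)=f(0,z)-B\eta(0,z)\in K$, with $G(0)=0$ and $G'(0)\in K\cap(-K)=\{0\}$. Then $\frac12G''(0)$ would lie in both $K$ and $y_0+L$, which is impossible. So $K$ must be polyhedral, and Theorem 3 then requires $r\le3$.

Conversely, let $K$ be polyhedral, with $r\le3$. The case $L=\{0\}$ is trivial. Otherwise $C=\pi(K)$ is a closed convex cone spanning a space $W$ of dimension at most two. Hence there are a basis $(y_i)$ of $W$ and a set $I$ of indices such that

$$C=\Bigl\{\sum_i\gamma_iy_i:\gamma_i\ge0\text{ for }i\in I\Bigr\}.$$

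Choose $k_i\in K$ with $\pi k_i=y_i$. For $i\notin I$, choose also $k_i'\in K$ with $\pi k_i'=-y_i$. Write $\pi[f(x)-f(u)]=\sum_i\gamma_i(x)y_i$. Since $\pi B=0$, each $\gamma_i(x)$ is $O(\|x-u\|^2)$. For large $c$, the function

$$G(x)=\sum_i\gamma_i(x)k_i+c\|x-u\|^2\sum_{i\notin I}(k_i+k_i')$$

therefore has values in $K$ near $u$, and $f(x)-f(u)-G(x)\in L$. Applying a linear right inverse of $B:\mathbb R^n\to L$ to this difference gives a $C^\infty$ kernel. □

## 3. Examples

Let $K=\mathbb R_+\times S$, where $S$ is the cone of positive semidefinite real symmetric $2\times2$ matrices. Here $r=4$, and $K$ is not a Lorentz cone. For this cone, a small explicit function can replace the large one given by Lemma 2.

Let $z\in\mathbb R^5$ and $p_i=z_i^2$, with indices modulo $5$. Put

$$V=\sum p_i^2,\qquad X=\sum p_ip_{i+1},\qquad Y=\sum p_ip_{i+2},$$

$$a=V-2X+2Y,\qquad b=V-X-Y,\qquad c=V+2X-2Y.$$

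Then $a$ is Horn's form, which is nonnegative for $p\ge0$ (see [7]). Also $a+b=2V-3X+Y$ is a circulant quadratic form in $p$. Its eigenvalues are $(1-\cos\omega)(1-2\cos\omega)$, for $\omega=2\pi k/5$, and these are nonnegative. The relabelling $i\mapsto2i$ exchanges $X$ and $Y$, so $c$ and $c+b$ are nonnegative too. Consider

$$f(w,z)=\left(w,\ \begin{bmatrix}a&b-w\\ b-w&c\end{bmatrix}\right)\qquad(w\in\mathbb R). \tag{17}$$

At $u=0$, $K\cap L=\{0\}$, although the constraint qualification of Corollary 1 fails. Since $|\min(b,0)|\le\min(a,c)$, the function $\eta=(w-\max(b,0),z)$ is a kernel.

If there were a $C^4$ kernel, Lemma 1 would give a real quartic form $\beta(z)$ with

$$\beta\le b,\qquad|\beta|\le(ac)^{1/2}.$$

These conditions survive averaging over changes of sign and cyclic permutations of the $z_i$. So it may be assumed that $\beta=\alpha_0V+\alpha_1X+\alpha_2Y$. The product $ac$ vanishes at $p=(1,1,0,0,0)$, $(1,0,1,0,0)$ and $(1,2,1,0,0)$. Hence

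$$2\alpha_0+\alpha_1=2\alpha_0+\alpha_2=6\alpha_0+4\alpha_1+\alpha_2=0,$$

and $\beta=0$. But $b=-5$ at $p=(1,1,1,1,1)$. Thus (17) has no $C^4$ kernel.

For the same cone, the second order condition (3) never detects an obstruction.

**THEOREM 4.** *Let $K$ be the cone of this section. If $f$ is $C^2$, is $K$-invex near $u$, and satisfies (4), then (3) holds for some $Q_\bullet$. If $f$ is also a polynomial of degree at most two, then it has a polynomial kernel of degree at most two.*

*Proof.* By (4), $K+L$ is closed, so the form $h(v)=v^TM_\bullet v$ has values in $K+L$. A lift of $h$ can be written as $v^T(M_\bullet-BQ_\bullet)v$. If $f$ is quadratic, $\eta(u+v)=v+\frac12v^TQ_\bullet v$ is then a kernel. So it suffices to find a lift. Unless $\dim L=1$, a $K$-projection along $L$ exists, as in the proof of Theorem 3, and provides one. Let $\dim L=1$.

The following theorem of Choi and Li [3] will be used (see [13, Theorem 1.1]). *Let $A$ be the direct sum of a $1\times1$ and a $2\times2$ complex matrix. If the numerical range of a square matrix $N$ is contained in that of $A$, then $N=\sum_jV_j^*AV_j$ for some matrices $V_j$ with $\sum_jV_j^*V_j=I$.*

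Regard $\mathbb R^4$ as the real symmetric block diagonal matrices with blocks of orders $1$ and $2$. After a congruence, $\lambda$ is the trace. Then $\pi y=(\operatorname{tr}y,\operatorname{tr}A_1y,\operatorname{tr}A_2y)$ for two such matrices $A_1,A_2$. Write

$$\pi h(v)=(v^TN_0v,\ v^TN_1v,\ v^TN_2v),$$

with each $N_k$ real symmetric. For large $\kappa$, the matrices $\kappa N_0\pm N_1$ and $\kappa N_0\pm N_2$ are positive semidefinite. The nullspace of $N_0$ may therefore be factored out, and it may be assumed that $N_0=I$.

Put $A=A_1+iA_2$ and $N=N_1+iN_2$. If $\xi=v+iv'$ is a unit vector, then

$$(1,\ \xi^*N_1\xi,\ \xi^*N_2\xi)=\pi h(v)+\pi h(v')\in\pi(K).$$

So $\xi^*N\xi=\operatorname{tr}Ay$ for some positive semidefinite $y$ of trace one. This number lies in the numerical range of $A$, since that set is convex. The quoted theorem now gives matrices $V_j$, and taking Hermitian and skew parts shows that $N_k=\sum_jV_j^*A_kV_j$ for $k=1,2$.

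Let $H(v)$ be the block diagonal part of $\operatorname{Re}\sum_j(V_jv)(V_jv)^*$. Then $H$ is a quadratic form with values in $K$, and $\pi H=\pi h$. □

Thus degree four cannot be replaced by degree two in Theorems 2 and 3. Whether cubic polynomials would suffice is not decided here.
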